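# On Random Subsampling of Kernel Matrices: A Sharp Graphon Sampling Lemma

Claude

*Autonomous unpublished manuscript*

## Abstract

How close is a kernel matrix, viewed as a graphon, to a random $s\times s$ principal submatrix? The graphon analysis of subsampled Gaussian process regression rests on the bound $O(\log^{-1/2}s)$, which is optimal for general bounded matrices. We show that the optimal rate for kernel matrices is $1/\log s$, both in the cut norm and in the stronger operator norm. This follows from a sampling lemma in which the required subsample size is a determinant of the graphon, and no smaller function of the spectrum suffices, up to lower-order terms.

For kernels bounded by one, adding noise to the eigenvectors of a subsample gives operator-norm distance $(1+o(1))/(e\ln s)$, and the constant $1/e$ is minimax optimal. The unmodified submatrix loses at most a factor $\sqrt2$. Removing this factor from the lemma would determine the exponent of high-dimensional sphere packing.

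## 1 Introduction

Exact Gaussian process regression (GPR) works with an $n\times n$ kernel matrix and takes cubic time. The cheapest remedy is to keep $s$ random data points. Hayashi, Imaizumi and Yoshida [1] justified this by regarding the full and subsampled kernel matrices as graphons, so that matrices of different sizes can be compared. Their guarantees derive from a sampling lemma: after a suitable alignment, the two graphons differ by $O(\log^{-1/2}s)$ in the cut norm.

That lemma uses only the boundedness of the entries. A kernel matrix is also positive semidefinite, and the norm that controls a linear solve is the operator norm. We therefore ask how well $s$ points can represent a *kernel* graphon, and which property of the kernel decides the answer.

In this paper, we show that the deciding quantity is
$$\mathrm{Det}(\epsilon)=\prod_i\max\{1,|\lambda_i|/\epsilon\},$$
where the $\lambda_i$ are the eigenvalues of the graphon. Up to lower-order terms, this many random points give distance $\sqrt2\,\epsilon$, and a randomized correction of the subsample gives distance $\epsilon$ (Theorem 3.1). For every spectrum, some kernel needs this many points (Theorem 3.3). The resulting worst-case error is $(1+o(1))/(e\ln s)$. It cannot be improved by choosing the $s\times s$ matrix with full knowledge of the data, or by building a larger matrix from the subsample (Theorem 3.4).

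The proof treats an alignment of two graphons as a communication channel. We first align the kernel with a noisy copy of itself, for which the operator norm can be computed explicitly. We then show that the alignment survives subsampling as soon as $\ln s$ exceeds the information that the channel carries.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and $\ln_+u=\max\{0,\ln u\}$. The principal submatrix of $A$ indexed by $S$ is $A_{SS}$. For ordinary matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the spectral, Frobenius and nuclear norms. $W_1$ is the Euclidean Wasserstein distance.

### 2.1 Gaussian Process Regression

A *kernel matrix* is a positive semidefinite matrix $K=(k(x_i,x_j))_{i,j\in[n]}$. We assume $K_{ii}\le L$, so that all entries lie in $[-L,L]$. As in [1], the noise variance is $n\lambda$ for $n$ points and $s\lambda$ for $s$ points. The posterior covariance at the training inputs is
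$$C_\lambda(K)=K-K(K+n\lambda I)^{-1}K,$$
and the posterior mean there is $C_\lambda(K)y/(n\lambda)$.

### 2.2 Graphons and Matrices

A *graphon* on a probability space $\Omega$ is a symmetric square-integrable function $W$ on $\Omega^2$. We identify it with its integral operator, and write $u\otimes u$ for the graphon $u(\omega)u(\omega')$. Its cut norm is $\|W\|_\square=\sup_{E,F}|\int_{E\times F}W|$, and
$$\|W\|_\square\le\|W\|_{\rm op}\le\|W\|_2 .$$
An *$s$-step graphon* is a graphon on a space with at most $s$ points. A symmetric $n\times n$ matrix $A$ is a graphon on $[n]$ with the uniform measure. Its graphon eigenvalues are those of $A/n$.

An *overlay* of graphons $W$ and $U$ is a coupling $(X,Y)$ of their probability spaces. Its *difference* is the graphon
$$D\big((x,y),(x',y')\big)=W(x,x')-U(y,y').$$
We let $\delta_\square(W,U)$ and $\delta_{\rm op}(W,U)$ be the infima of $\|D\|_\square$ and $\|D\|_{\rm op}$ over all overlays. Thus $\delta_\square\le\delta_{\rm op}$. For two matrices, this is the same as minimizing over measure-preserving bijections of $[0,1]$.

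For a graphon $W$ with eigenvalues $\lambda_i$, we set
$$\mathrm{Det}_W(\epsilon)=\prod_i\max\{1,|\lambda_i|/\epsilon\}.$$
For a kernel matrix, $\mathrm{Det}_K(\lambda)$ is at most $\det(I+K/(n\lambda))$, the determinant that appears in the marginal likelihood.

## 3 Subsampling Kernel Graphons

### 3.1 Subsampled Kernel Matrices

We first describe the noise that we add. Fix $\epsilon>0$ and $0<\eta\le1/2$, and put $\theta=e^{3\eta}\epsilon$. Suppose that we are given numbers $\lambda_1,\dots,\lambda_d$ with $|\lambda_i|>\theta$ and functions $f_1,\dots,f_d$ on $[n]$.

Group the indices $i$ into *bins* by the value of $\lfloor\eta^{-1}\ln(|\lambda_i|/\theta)\rfloor$. Define $t_i(x)>0$ by letting $t_i(x)^2$ be the least positive multiple of $\eta$ that is at least the average of $f_j(x)^2$ over the bin of $i$. The *jitter* of $x$ is the random vector $Y\in\mathbb R^d$ with
$$Y_i=r_if_i(x)+\sigma_it_i(x)\xi_i,\qquad \sigma_i=\theta/|\lambda_i|,\qquad r_i=\sqrt{1-\sigma_i^2},\tag{1}$$
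where the $\xi_i$ are independent standard Gaussians.

> **Algorithm 1: Jittered subsampling**
>
> **Input:** $s,\epsilon,\eta$, and query access to a kernel matrix $K$.
>
> 1. Draw $z_1,\dots,z_s\in[n]$ independently and uniformly.
> 2. Compute the eigenvalues $\hat\lambda_1,\dots,\hat\lambda_d$ of $(K_{z_jz_k}/s)_{j,k}$ that exceed $\theta$, with orthonormal eigenvectors $v_i$. Define $f_i(x)=(\sqrt s\,\hat\lambda_i)^{-1}\sum_jv_{ij}K_{z_jx}$.
> 3. Draw $s$ further independent uniform indices. Compute their independent jitters $Y^1,\dots,Y^s$, using $(\hat\lambda_i,f_i)$ in (1).
> 4. Return the $s\times s$ kernel matrix $\tilde K_{jk}=\sum_i\hat\lambda_iY_i^jY_i^k$.

The algorithm reads at most $2s$ points and takes $O(s^3)$ time. The following is our main result, and it is proved in Section 5.

**Theorem 3.1.** *There is an absolute constant $C$ with the following property. Let $A\in[-L,L]^{n\times n}$ be symmetric, let $0<\epsilon\le L$ and $0<\eta\le1/2$, and suppose that*
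$$\ln s\ \ge\ \ln\mathrm{Det}_A(\epsilon)+\frac C\eta\ln^2\frac{L}{\eta\epsilon}.\tag{2}$$

*(i) If $s\le n$ and $S$ is a uniformly random $s$-subset of $[n]$, then $\mathbb E\,\delta_{\rm op}(A,A_{SS})\le(\sqrt2+C\eta)\epsilon$.*

*(ii) Some symmetric $s\times s$ matrix $B$ satisfies $\delta_{\rm op}(A,B)\le(1+C\eta)\epsilon$.*

*(iii) If $A$ is a kernel matrix, Algorithm 1 satisfies $\mathbb E\,\delta_{\rm op}(A,\tilde K)\le(1+C\eta)\epsilon$.*

Bounding the determinant gives the following rates, uniformly in $n$ (Appendix A).

**Corollary 3.2.** *As $s\to\infty$, every kernel matrix satisfies*
$$\mathbb E\,\delta_{\rm op}(K,K_{SS})\le\frac{(\sqrt2+o(1))L}{e\ln s},\qquad \mathbb E\,\delta_{\rm op}(K,\tilde K)\le\frac{(1+o(1))L}{e\ln s},$$
*for parameters $\epsilon,\eta$ that depend only on $s$ and $L$. Every symmetric $A\in[-L,L]^{n\times n}$ satisfies*
$$\mathbb E\,\delta_{\rm op}(A,A_{SS})\le\frac{(1+o(1))L}{\sqrt{e\ln s}}.$$
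*If in addition $|\lambda_i|\le Li^{-a}$ for a fixed $a>0$, then $\mathbb E\,\delta_{\rm op}(A,A_{SS})\le(\sqrt2+o(1))L(a/\ln s)^a$.*

### 3.2 Optimality

The determinant in (2) is necessary for every spectrum, in the worst case over eigenfunctions.

**Theorem 3.3.** *Let $\lambda_1,\dots,\lambda_d>0$ and $\eta>0$. There are positive semidefinite graphons $W,W'$ with these nonzero eigenvalues, bounded by $O_\eta(\sum_i\lambda_i)$, such that for every $\epsilon>0$ and every $s$-step graphon $U$,*
$$\delta_{\rm op}(W,U)\le\epsilon\ \Rightarrow\ s\ge\mathrm{Det}_W((1+\eta)\epsilon),\qquad \delta_\square(W',U)\le\epsilon\ \Rightarrow\ s\ge\mathrm{Det}_{W'}(4e\epsilon).$$

The next theorem shows that standard kernels attain the worst-case rate. It also covers estimators whose output has any number of steps.

**Theorem 3.4.** *Fix a kernel $k(x,x')=\kappa(\langle x,x'\rangle)$ on unit vectors, with $\kappa\in C^2[-1,1]$ and $\beta=\kappa'(0)>0$. Let $d=\lceil\ln s\rceil$ and $n=sd^4$, and let $K$ be the kernel matrix of $n$ independent uniform points on the unit sphere of $\mathbb R^d$. With probability $1-o(1)$,*
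$$\min\{\delta_{\rm op}(K,U),\,8\,\delta_\square(K,U)\}\ \ge\ \frac{(1-o(1))\beta}{e\ln s}$$
*holds in each of the following senses:*

*(a) simultaneously for all $s$-step graphons $U$;*

*(b) for the output $U$ of any randomized adaptive algorithm that inspects at most $2s$ of the points and satisfies $\mathbb E\|U\|_2\le s^{1/4}$.*

Both theorems are proved in Section 6. The linear kernel $L\langle x,x'\rangle$ has $\beta=L$, and the Gaussian kernel $\exp(-\|x-x'\|^2/2)$ has $\beta=1/e$. The size condition in (b) admits every uniformly bounded estimator, as well as Algorithm 1.

Hence the minimax error is $(1+o(1))L/(e\ln s)$ in $\delta_{\rm op}$, and $\Theta(L/\log s)$ in $\delta_\square$. We also obtain a sharp weak regularity lemma. The number of steps needed to approximate all kernel matrices within $\epsilon$ is
$$\exp\Big(\frac{(1+o(1))L}{e\,\epsilon}\Big)\ \text{ in the operator norm},\qquad 2^{\Theta(L/\epsilon)}\ \text{ in the cut norm}.$$

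It remains to ask whether the plain submatrix really loses a constant factor. Let $\Delta_d$ be the optimal density of a sphere packing in $\mathbb R^d$. We prove the following in Appendix A.

**Theorem 3.5.** *Suppose that Theorem 3.1(i) holds for kernel matrices with a number $c$ in place of $\sqrt2$, for some constant $C$. Then $\limsup_d\Delta_d^{1/d}\le c/2$.*

Thus Theorem 3.1(i) implies Blichfeldt's bound $\Delta_d\le2^{-(1/2-o(1))d}$ [19]. The value $c=1.3$ would beat the Kabatiansky–Levenshtein exponent $0.599$ [20]. The value $c=1$ would show that the elementary lower bound $2^{-d}$ has the correct exponent.

## 4 Related Work

**Table 1:** Approximation of a graphon with entries bounded by one. The last three rows omit factors $1+o(1)$.

| Result | Class | Approximant | Norm | Error |
|---|---|---|---|---|
| Weak regularity [2] | bounded | $s$ steps | cut | $O(\log^{-1/2}s)$ |
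| Sampling lemma [3, 4] | bounded | submatrix | cut | $O(\log^{-1/2}s)$ |
| Covariance loss [8] | kernel | $s$ steps | $L^2$ | $O(\log^{-1/2}s)$ |
| **This paper** | bounded | submatrix | operator | $1/\sqrt{e\ln s}$ |
| **This paper** | kernel | submatrix | operator | $\sqrt2/(e\ln s)$ |
| **This paper** | kernel | Algorithm 1 | operator | $1/(e\ln s)$, optimal |

### 4.1 Sampling and Regularity Lemmas

The lemma used in [1] is the matrix version [4] of the second sampling lemma of Borgs et al. [3], which rests on the Frieze–Kannan regularity lemma [2]. For general graphons, Conlon and Fox [5] showed that $2^{\Omega(1/\epsilon^2)}$ steps are needed. Klopp and Verzelen [6] showed that $\log^{-1/2}s$ is the minimax rate for graphon estimation in cut distance. Earlier, Lovász and Szegedy [7] used a graphon on the sphere to obtain a $2^{\Omega(1/\epsilon)}$ lower bound, and our example in Theorem 3.4 is of the same kind.

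The closest result for positive semidefinite kernels is the regularity lemma of Boedihardjo, Strohmer and Vershynin [8]; see also [9]. It controls the $L^2$ norm, and through it the cut norm, at the rate $\log^{-1/2}s$.

Clustering the leading eigenvectors is a standard route to regularity [10]. For kernel matrices, naive rounding of the eigenvectors uses $(1/\epsilon)^{O(1/\epsilon)}$ steps, which corresponds to the rate $\log\log s/\log s$. Our results remove the iterated logarithm, identify the leading constant for every spectrum, and attain it from a random subsample.

### 4.2 Source Coding

Several ideas in the proofs come from information theory.

**The determinant:** The expression $\sum_i\ln_+(|\lambda_i|/\epsilon)$ is the reverse water-filling formula for Gaussian sources [11]. Encoding gain and direction separately, and the robustness of Gaussian codes, go back to [12, 13]. Eldan [14] proved a related decomposition of measures with a log-determinant cost in average entropy, and [15] derived it from a Gaussian channel.

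**Subsampling:** The first step of Lemma 5.3 is the soft covering argument [16]. The factor $\sqrt2$ reflects the doubling of squared error under posterior resampling, familiar from compression with a realism constraint [17]. The jitter (1) is a form of the variance-corrected smoothed bootstrap [18].

## 5 Constructing the Overlay

This section proves Theorem 3.1, using three lemmas proved in Appendix B. By scaling, assume $L=1$. Put $\ell=\ln(1/(\eta\epsilon))\ge\ln2$. Throughout, $X$ is uniform on $[n]$.

The first lemma says that jittering moves a graphon by about $\theta$.

**Lemma 5.1.** *Let $f_1,\dots,f_n$ be orthonormal in $L^2([n])$, and suppose that $|\lambda_i|>\theta$ exactly for $i\le d$. Define $Y$ from $X$ by (1), with arbitrary positive functions $t_i$. Then*
$$\Big\|\sum_{i\le n}\lambda_if_i(X)\otimes f_i(X)-\sum_{i\le d}\lambda_iY_i\otimes Y_i\Big\|_{\rm op}\le\theta\max\{1,\max_i\mathbb E\,t_i(X)^2\}.$$

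Call a coupling *$M$-spread* if it has a density $g$ with respect to the product of its marginals, and $(g-M)_+$ has integral at most $2(\eta\epsilon)^2$ under that product. The second lemma bounds the information in a jitter. It does not need orthonormality.

**Lemma 5.2.** *Suppose that $\theta<|\lambda_i|\le1$ and $|f_i|\le1/\epsilon$ for $i\le d$, and let $Y$ be the jitter of $X$. Then $(X,Y)$ is $M$-spread, where*
$$\ln M=\sum_{i\le d}\ln\frac{e^{2\eta}|\lambda_i|}{\theta}+\frac{9\ell^2}\eta .$$

The third lemma says that one side of a spread overlay can be subsampled.

**Lemma 5.3.** *Let $(X,Y)$ be an $M$-spread overlay, $M\ge1$, of a symmetric $A\in[-1,1]^{n\times n}$ and a graphon $U$. Suppose that its difference satisfies $\|D\|_{\rm op}\le\rho$, where $\rho\ge\epsilon$. Suppose also that $|U(y,y')|\le b(y)b(y')$ everywhere, for a function $b\ge1$ with $\|b(Y)^2\|_{L^p}\le C_0p\,\epsilon^{-4}$ for all $p\ge1$.*

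*Let $Y^1,\dots,Y^s$ be independent copies of $Y$ or, if $Y$ is uniform on $[n]$, a sample without replacement. If $\ln s\ge\ln M+C_1\ell^2/\eta$, where $C_1$ depends only on $C_0$, then*
$$\mathbb E\,\delta_{\rm op}\big(A,(U(Y^j,Y^k))_{j,k}\big)\le(1+\eta)\rho+6\eta\epsilon .$$

*Proof of Theorem 3.1.* **Part (ii).** Let $(\lambda_i,f_i)$ be the eigenpairs of the graphon $A$, and jitter the $d$ pairs with $|\lambda_i|>\theta$. The entries of $A$ are bounded by one, so $|\lambda_if_i(x)|\le1$ and $\sum_i\lambda_i^2\le1$. Hence $|f_i|\le1/\epsilon$ and $d\le\epsilon^{-2}$. Also $\mathbb E\,t_i(X)^2\le1+\eta$.

Let $U(y,y')=\sum_{i\le d}\lambda_iy_iy_i'$. By Lemma 5.1, the difference $D$ of the overlay $(X,Y)$ satisfies
$$\|D\|_{\rm op}\le(1+\eta)\theta.\tag{3}$$
By Lemma 5.2, the overlay is $M$-spread with $\ln M\le\ln\mathrm{Det}_A(\epsilon)+9\ell^2/\eta$. Since $|Y_i|\le\epsilon^{-1}(1+2|\xi_i|)$, the function $b(y)=\max\{1,\|y\|\}$ satisfies the moment condition with an absolute constant $C_0$. Lemma 5.3 now gives (ii).

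**Part (i).** Keep the same pair $(X,Y)$, with density $g$. Given $Y$, let $X^\circ$ be a conditionally independent copy of $X$. Then $(X,X^\circ)$ is an exchangeable overlay of $A$ with itself. Its density is
$$G(x,x')=\mathbb E_Y[g(x,Y)g(x',Y)]\le M+\mathbb E_Y[(g(x,Y)-M)_+\,g(x',Y)],$$
where $\mathbb E_Y$ refers to the marginal law of $Y$. Averaging the last term over $x$ and $x'$ shows that this overlay is also $M$-spread.

Define $V_\pm u=(u(X)\pm u(X^\circ))/\sqrt2$ for $u\in L^2([n])$. The difference of the new overlay is
$$D^\circ=V_+AV_-^*+V_-AV_+^*.$$
By exchangeability, $V_+$ and $V_-$ have orthogonal ranges. Hence $\|D^\circ\|_{\rm op}=\|V_-AV_+^*\|_{\rm op}\le\sqrt2\,\|V_-A\|_{\rm op}$. Regard $u$ as a function of $X$. Then $Du$ equals $(Au)(X)$ minus a function of $Y$, so
$$\|V_-Au\|^2=\mathbb E\,\mathrm{Var}\big((Au)(X)\mid Y\big)\le\|Du\|^2 .$$
By (3), $\|D^\circ\|_{\rm op}\le\sqrt2(1+\eta)\theta$. Applying Lemma 5.3 to $(X,X^\circ)$, with $U=A$ and $b=1$, gives (i).

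**Part (iii).** Write $A_{xx'}=\langle\phi_x,\phi_{x'}\rangle$ with $\phi_x\in\mathbb R^n$ and $\|\phi_x\|\le1$. Let
$$\Sigma=\mathbb E\,\phi_X\phi_X^\top,\qquad \hat\Sigma=\frac1s\sum_j\phi_{z_j}\phi_{z_j}^\top .$$
The matrix $\hat\Sigma$ has an orthonormal eigenbasis $u_i$ with eigenvalues $\hat\lambda_i$, such that Step 2 computes $f_i(x)=\hat\lambda_i^{-1/2}\langle u_i,\phi_x\rangle$. So $|f_i|\le1/\epsilon$ and $d\le1/\epsilon$, and the moment condition holds as before. In particular, $\mathbb E\|\tilde K\|_2=O(\epsilon^{-4})$ conditionally on any outcome of Step 1.

We have $\mathbb E\|\hat\Sigma-\Sigma\|_F^2\le1/s$. Therefore $\|\hat\Sigma-\Sigma\|\le(\eta\epsilon)^2$ outside an event of probability at most $e^{4\ell}/s$. By (2), that event contributes at most $\eta\epsilon$ to the expected distance. Condition on an outcome of Step 1 outside it.

By Weyl's inequality, $\hat\lambda_i\le e^\eta\lambda_i$ for $i\le d$, with both sequences in decreasing order. So Lemma 5.2 again gives $\ln M\le\ln\mathrm{Det}_A(\epsilon)+9\ell^2/\eta$. Moreover, $\mathbb Ef_i(X)^2\le1+\eta$, and hence $\mathbb E\,t_i(X)^2\le1+2\eta$.

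Let $\Phi u=\langle u,\phi_X\rangle$. Define linear maps $R$ and $N$ by $Ru_i=r_iu_i$ and $Nu_i=\hat\lambda_i^{1/2}\sigma_it_i(X)\xi_i$ for $i\le d$, and by zero for $i>d$. With $U(y,y')=\sum_{i\le d}\hat\lambda_iy_iy_i'$, the difference of the overlay $(X,Y)$ is
$$D=\Phi\Phi^*-(\Phi R+N)(\Phi R+N)^*.$$
Write $\Phi=V\Sigma^{1/2}$, where $V$ is an isometry from $\mathbb R^n$ onto the functions of $X$, and put $\Phi'=V\hat\Sigma^{1/2}$. The standard inequality $\|\Sigma^{1/2}-\hat\Sigma^{1/2}\|\le\|\Sigma-\hat\Sigma\|^{1/2}$ gives $\|\Phi-\Phi'\|_{\rm op}\le\eta\epsilon$. The maps $\Phi,\Phi',R$ have norm at most $1$, and $N$ has norm at most $\sqrt2$. So replacing $\Phi$ by $\Phi'$ changes $D$ by at most $7\eta\epsilon$.

After this replacement, Lemma 5.1 applies to the orthonormal functions $Vu_i$. Thus $\|D\|_{\rm op}\le(1+2\eta)\theta+7\eta\epsilon$, and Lemma 5.3 gives (iii). ∎

## 6 Lower Bounds

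Both proofs use one observation. The difference of an overlay sends an eigenfunction of the first graphon to a multiple of itself, minus a function of the second variable. A good overlay is therefore a good quantizer.

*Proof of Theorem 3.3.* Let $g_1,\dots,g_d$ be independent bounded variables with mean zero, variance one and a common density. Consider the graphon $\sum_i\lambda_ig_i\otimes g_i$. Take an overlay with $U$, whose variable $Z$ has at most $s$ values. Then $Dg_i=\lambda_i(g_i-v_i(Z))$ for some function $v_i$. By independence,
$$\ln s\ge I(g_1,\dots,g_d;Z)\ge\sum_iI(g_i;Z)\ge\sum_i\big[h(g_i)-h(g_i-v_i(Z))\big]_+,$$
where $I$ is mutual information and $h$ is differential entropy. We use the maximum-entropy bounds $h(\zeta)\le\frac12\ln(2\pi e\,\mathbb E\zeta^2)$ and $h(\zeta)\le\ln(2e\,\mathbb E|\zeta|)$ [11].

For $W$, take a truncated and rescaled Gaussian with $h(g_i)\ge\frac12\ln(2\pi e)-\ln(1+\eta)$. If $\|D\|_{\rm op}\le\epsilon$, then $\mathbb E(g_i-v_i(Z))^2\le\epsilon^2/\lambda_i^2$. So the $i$-th term is at least $\ln_+(\lambda_i/((1+\eta)\epsilon))$.

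For $W'$, take the uniform law on $[-\sqrt3,\sqrt3]$. If $\|D\|_\square\le\epsilon$, then $\mathbb E|Dg_i|\le4\sqrt3\,\epsilon$, because $\|D\|_{L^\infty\to L^1}\le4\|D\|_\square$. So the $i$-th term is at least $\ln_+(\lambda_i/(4e\epsilon))$.

Continuity in $\epsilon$ handles the infimum over overlays. ∎

For Theorem 3.4, let $\mu_n$ be the empirical measure of the points $x_1,\dots,x_n$. The following lemma, proved in Appendix C, says that $\mu_n$ is far from any fixed measure.

**Lemma 6.1.** *Let $\rho_0=(nd)^{-1/(d-1)}$, so that $\rho_0\to1/e$. For every probability measure $\nu$ on $\mathbb R^d$ with a finite first moment,*
$$\Pr\big[W_1(\mu_n,\nu)<\rho_0-2/d\big]\le e^{-sd^2/2}.$$

*Proof of Theorem 3.4.* Let $t$ be one coordinate of a uniform unit vector, and set $\gamma=\mathbb E[t\kappa(t)]=\beta/d+O(d^{-3/2})$. By rotational symmetry, $\mathbb E[K_{ij}x_j\mid x_i]=\gamma x_i$ for $j\ne i$. Hence
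$$e_n:=\frac1n\sum_i\Big\|\frac1n\sum_jK_{ij}x_j-\gamma x_i\Big\|$$
has expectation $O(n^{-1/2})$. So $e_n=o(1/d)$ with probability $1-o(1)$.

Take any overlay $(I,Z)$ of $K$ and $U$. Apply its difference $D$ to each coordinate of the unit vector $x_I$. The result is
$$Dx_I=\frac1n\sum_jK_{Ij}x_j-(Uw)(Z),\qquad w(Z)=\mathbb E[x_I\mid Z].$$
Clearly $\mathbb E\|Dx_I\|\le\|D\|_{\rm op}$. Grothendieck's inequality [21] states that $\iint D(\omega,\omega')\langle a(\omega),b(\omega')\rangle\le2\|D\|_{L^\infty\to L^1}$ for functions $a,b$ with values in the unit ball. So also $\mathbb E\|Dx_I\|\le8\|D\|_\square$. Let $\nu_w$ be the law of $(Uw)(Z)/\gamma$. We obtain
$$\min\{\|D\|_{\rm op},8\|D\|_\square\}\ge\gamma\,W_1(\mu_n,\nu_w)-e_n.$$
It suffices to show that, with probability $1-o(1)$, all the measures $\nu_w$ that can arise satisfy $W_1(\mu_n,\nu_w)\ge1/e-o(1)$.

**(a)** Here $\nu_w$ has at most $s$ atoms. Projecting them onto the unit ball does not increase the distance to $\mu_n$. Move the atoms to a $1/d$-net of the ball, and round the weights to multiples of $1/(sd)$. This changes the measure by at most $3/d$ in $W_1$, and leaves at most $((3d)^d(sd+1))^s=e^{O(sd\ln d)}$ possibilities. Lemma 6.1 and a union bound finish this case.

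**(b)** Condition on the algorithm's randomness and on everything it inspected. The other points remain independent and uniform. Replace the inspected points by fresh ones. This moves $\mu_n$ by at most $4s/n$ in $W_1$, and makes it independent of $U$.

With probability $1-o(1)$ we have $\|U\|_2\le s^{1/3}$. Then at most $s^{2/3}d^4$ eigenvalues of $U$ exceed $d^{-2}$ in absolute value. So the set $\{Uw:\mathbb E\|w(Z)\|^2\le1\}$ lies within $d^{-2}$ of a ball of radius $s^{1/3}$ in a space of dimension at most $s^{2/3}d^5$. It therefore has a $2d^{-2}$-net in $L^2$ of size $e^{O(s^{2/3}d^6)}$, which depends only on $U$. Passing to the net changes $\nu_w$ by $O(1/d)$ in $W_1$. Lemma 6.1 and a union bound again finish the proof. ∎

## 7 Application to the Posterior Distribution

The same rate and constant govern the approximation of the whole posterior covariance.

**Theorem 7.1.** *For all kernel matrices $K$ and $B$, of any sizes, and every $\lambda>0$,*
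$$\delta_{\rm op}(C_\lambda(K),C_\lambda(B))\le\delta_{\rm op}(K,B).$$
*For fixed $\lambda$ and the linear kernel, Theorem 3.4 also holds with $C_\lambda(K)$ in place of $K$.*

*Proof.* As a graphon operator, $C_\lambda(K)=\psi(K)$ with $\psi(t)=\lambda t/(t+\lambda)$. Fix an overlay, and regard $K$ and $B$ as operators on its $L^2$ space. This is compatible with applying $\psi$, because $\psi(0)=0$. The identity
$$\psi(K)-\psi(B)=\lambda^2(B+\lambda)^{-1}(K-B)(K+\lambda)^{-1}$$
gives the first claim.

For the linear kernel in Theorem 3.4, $\mathbb E\|\frac1n\sum_ix_ix_i^\top-I/d\|_F^2\le1/n$. So $\|K\|_{\rm op}\le2L/d$ with probability $1-o(1)$. Then $\|C_\lambda(K)-K\|_{\rm op}\le4L^2/(\lambda d^2)=o(1/\ln s)$, which gives the second claim. ∎

One overlay $(I,J)$ serves all noise levels and all label vectors. Give the $j$-th point of the small problem the label $\mathbb E[y_I\mid J=j]$. By the same identity, the two posterior means then differ in $L^2$ by at most $\lambda^{-1}\|D\|_{\rm op}(\mathbb Ey_I^2)^{1/2}$.

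## 8 Discussion

We have determined how well $s$ points represent a kernel graphon. Positive semidefiniteness squares the general rate, and the exact constant in the operator norm is $1/e$.

The logarithm is the cost of aligning two matrices as wholes. For a single prediction at fixed $\lambda$, polynomial rates follow from Hilbert-space concentration [22]. By Theorem 3.4, a dimension-free polynomial rate cannot come from a better bound on the cut distance, even for the Gaussian kernel. This is consistent with the experiments in [1], where prediction errors fell much faster than the graphon bound.

Two constants remain open. We know the minimax constant in the cut norm only within a factor of $8$. We also do not know whether the plain submatrix is as good as the jittered one. For the spectrum-dependent bound, Theorem 3.5 shows that a positive answer would settle the sphere packing exponent.

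# Appendix

## A Proofs of Section 3

### A.1 Proof of Corollary 3.2

The inequality $\ln_+u\le u^q/(eq)$ gives
$$\ln\mathrm{Det}(\epsilon)\le\frac{\sum_i|\lambda_i|^q}{eq\,\epsilon^q}.$$
For a kernel matrix, use $q=1$ and $\sum_i\lambda_i\le L$. For a general matrix, use $q=2$ and $\sum_i\lambda_i^2\le L^2$. Under polynomial decay, put $N=(L/\epsilon)^{1/a}$. Then $\ln\mathrm{Det}(\epsilon)\le a\int_0^N\ln(N/u)\,du=aN$.

In each case, choose $\epsilon$ so that the bound equals $\ln s-(\ln s)^{2/3}$, and take $\eta=(\ln s)^{-1/2}$. The last term of (2) is then $O(\sqrt{\ln s}\,(\ln\ln s)^2)$, so (2) holds for large $s$. ∎

### A.2 Proof of Theorem 3.5

We use a dense packing as the data set, so that an unsampled point is far from every sampled one. A Gram matrix does not change when the sample is rotated, so the construction must also prevent a rotation from helping.

Put $\omega=2\limsup_d\Delta_d^{1/d}\in[1,2]$. We may assume $c\le\sqrt2$. Fix a small rational $\alpha>0$, and then $\sigma>0$ sufficiently small in terms of $\alpha$. Let $d\to\infty$ along a sequence attaining the limsup.

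**The packing.** By averaging over translates of a packing, the ball of radius $\sqrt d$ contains at least $\frac12\Delta_d(2/\sigma)^d$ points at mutual distance at least $\sigma\sqrt d$.

We split them into clusters by random ball carving [23]. Draw a sequence of independent uniform centers in a much larger ball, and assign each point to the first center within $\alpha^2\sqrt d$. Keep a point only if the first center within $(\alpha^2+\alpha^4)\sqrt d$ is within $(\alpha^2-\alpha^4)\sqrt d$. This has probability $((1-\alpha^2)/(1+\alpha^2))^d$.

So there is a set $P$ of at least $((1-\alpha)\omega/\sigma)^d$ kept points. Its clusters have diameter at most $2\alpha^2\sqrt d$, and distinct clusters are at distance at least $\alpha^4\sqrt d$. Translate $P$ to have mean zero. Its mean squared norm remains at most $d$.

**The kernel.** A data point is a pair $(z,x)$, with a positive integer label $z\le3d^2$ and $x\in\mathbb R^d$. There are two kinds.

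- *Packing points* have total mass $1-\alpha$. They are uniform on copies $OP$, each with its own label. The matrix $O$ ranges over the at most $2d^2$ products of a cyclic coordinate shift and a sign change. The sign changes are given by the first $d$ entries of the rows of a Sylvester Hadamard matrix whose order lies in $[d,2d)$. Averaging over these $O$ makes the second-moment matrix scalar.
- *Anchors* have total mass $\alpha$. For each $i\in[d]$, four new consecutive labels carry the single points $+R\sqrt d\,e_i$, $-R\sqrt d\,e_i$, $-R\sqrt d\,e_i$ and $+R\sqrt d\,e_i$, with equal masses.

Choose $R\in[1,\alpha^{-1/2}]$ so that $\mathbb Exx^\top=I$. Then also $\mathbb E[zx]=0$ and $\|x\|\le2\sqrt{d/\alpha}$. Repeat points so that the distribution is uniform on a finite list, and let
$$K\big((z,x),(z',x')\big)=\Gamma zz'+\langle x,x'\rangle,\qquad\Gamma=d^{10}.$$
The nonzero eigenvalues are $\Gamma\,\mathbb Ez^2$ and $1$, the latter with multiplicity $d$. The entries are polynomially bounded in $d$.

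Take $\eta=\alpha$, $\epsilon=(1+4\alpha)\sigma/\omega$ and $s=\lceil((1+\alpha)/\epsilon)^d\rceil$. Then (2) holds for large $d$, and $s=o(|P|)$.

Treat each anchor as a cluster, and let $p=p(z,x)$ be a fixed point in the cluster of $(z,x)$. With probability $1-o(1)$, the sample averages of $z$, $xx^\top$ and $xp^\top$ are exponentially close to their means. By hypothesis, there is such a sample and an overlay with
$$\delta:=\|D\|_{\rm op}\le(c+O(\alpha))\sigma/\omega\le2\sigma.\tag{4}$$
Write $(z,x,p)$ and $(\tilde z,\tilde x,\tilde p)$ for the two sides of this overlay. From now on, expectations refer to the overlay.

**The labels agree.** We have $\Gamma\|z\otimes z-\tilde z\otimes\tilde z\|_{\rm op}\le\delta+2+o(1)\le4$. Applying this operator to the constant function gives $\|z-\tilde z\|_{L^2}\le5/\Gamma$. The labels are integers, so $\Pr[z\ne\tilde z]\le\mathbb E|z-\tilde z|\le25/\Gamma^2$.

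**The rotation is small.** Let $Q=\mathbb Ex\tilde x^\top$. For a unit vector $u$,
$$D\langle u,x\rangle=\langle u,x-Q\tilde x\rangle-\Gamma\tilde z\,\mathbb E[(\tilde z-z)\langle u,x\rangle].$$
The last term is uniformly $o(1)$. Hence $\mathbb E\langle u,x-Q\tilde x\rangle^2\le\delta^2+o(1)$.

On anchors whose labels agree we have $x=\tilde x$, and this event carries a second-moment matrix at least $(\alpha-o(1))I$. Thus $\|I-Q\|\le3\sigma/\sqrt\alpha$. Expanding the squares gives
$$\mathbb E\|x-\tilde x\|^2=\mathbb E\|x-Q\tilde x\|^2+\|I-Q\|_F^2+o(1)\le d\delta^2+\|I-Q\|_F^2+o(d).\tag{5}$$
In particular, $\mathbb E\|x-\tilde x\|^2\le16d\sigma^2/\alpha$.

**The rotation does not help.** By Markov's inequality, the two sides lie in different clusters with probability $O_\alpha(\sigma^2)$. Up to exponentially small terms,
$$Q-I=\mathbb E(x-\tilde x)(\tilde x-\tilde p)^\top+\mathbb E\,x(\tilde p-p)^\top .$$
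The first term has nuclear norm at most $4\sigma\sqrt{d/\alpha}\cdot2\alpha^2\sqrt d$. The second has nuclear norm $O_\alpha(d\sigma^2)$, because $p=\tilde p$ within a cluster. Therefore
$$\|I-Q\|_F^2\le\|I-Q\|\,\|I-Q\|_*\le24\alpha d\sigma^2+O_\alpha(d\sigma^3)\le25\alpha d\sigma^2 .$$

**Conclusion.** With probability $1-\alpha-o(1)$, the labels agree and $(z,x)$ is a packing point that does not occur in the sample. In that case $\|x-\tilde x\|^2\ge d\sigma^2$. So (5) gives $\delta^2\ge(1-27\alpha)\sigma^2$ for large $d$. Comparing with (4) and letting $\alpha\to0$ gives $c\ge\omega$. ∎

## B Proofs of Section 5

### B.1 Proof of Lemma 5.1

Let $\tau_i^2=\mathbb E\,t_i(X)^2$ and $e_i=t_i(X)\xi_i/\tau_i$. The $e_i$ are orthonormal, and they are orthogonal to all functions of $X$. So the operator is block diagonal.

For $i>d$, it multiplies $f_i$ by $\lambda_i$, and $|\lambda_i|\le\theta$. For $i\le d$, its matrix on the span of $f_i$ and $e_i$ is
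$$\lambda_i\sigma_i\begin{pmatrix}1&0\\0&\tau_i\end{pmatrix}\begin{pmatrix}\sigma_i&-r_i\\-r_i&-\sigma_i\end{pmatrix}\begin{pmatrix}1&0\\0&\tau_i\end{pmatrix}.$$
The middle matrix is orthogonal, and $|\lambda_i|\sigma_i=\theta$. ∎

### B.2 Proof of Lemma 5.2

Fix $x$ and put $a_i=f_i(x)/t_i(x)$. In each bin, the average of $a_i^2$ is at most one. Let $p(\cdot\mid x)$ be the density of the jitter, and let $q_t$ be the density of $\bigotimes_i\mathscr N(0,t_i^2)$. Direct calculation gives
$$\ln\frac{p(Y\mid x)}{q_{t(x)}(Y)}=\sum_i\ln\frac1{\sigma_i}+\frac12\sum_ir_i^2(a_i^2-1)+Z,\qquad Z=\sum_i\Big[r_i\sigma_ia_i\xi_i+\frac{r_i^2}2(1-\xi_i^2)\Big].$$
Within a bin, the numbers $r_i^2$ differ by at most $2\eta$. So the second term is at most $\eta d$.

For a standard Gaussian $\xi$, real $u$ and $v\ge0$,
$$\mathbb Ee^{u\xi+v(1-\xi^2)/2}=(1+v)^{-1/2}\exp\Big(\frac v2+\frac{u^2}{2(1+v)}\Big)\le e^{v^2/4+u^2/2}.$$
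Hence $\mathbb Ee^{\eta Z}\le e^{\eta^2d}$, and $\Pr[Z>\eta d+2\ell/\eta]\le e^{-2\ell}$.

There are at most $2\ell/\eta$ bins. In each bin, $t_i$ takes at most $\epsilon^{-2}\eta^{-1}+1\le e^{2\ell}$ values. So the vector $t(x)$ takes at most $e^{4\ell^2/\eta}$ values. Let $q$ be the average of the corresponding densities $q_t$, so that $q_{t(x)}\le e^{4\ell^2/\eta}q$.

Let $p_Y$ be the marginal density of $Y$. By Markov's inequality, $\Pr[q(Y)>e^{2\ell}p_Y(Y)]\le e^{-2\ell}$. The density of the coupling is $g(x,y)=p(y\mid x)/p_Y(y)$. Combining the three estimates, with probability at least $1-2e^{-2\ell}$,
$$\ln g(X,Y)\le\sum_i\ln\frac1{\sigma_i}+2\eta d+\frac{2\ell}\eta+\frac{4\ell^2}\eta+2\ell\le\ln M.$$
The integral of $(g-M)_+$ under the product measure is at most $\Pr[g(X,Y)>M]\le2(\eta\epsilon)^2$. ∎

### B.3 Proof of Lemma 5.3

Given $Y^1,\dots,Y^s$, let $J$ be uniform on $[s]$. Draw $X'$ from the conditional law of $X$ given $Y=Y^J$. Let $D_0$ be the function $D$, regarded as a graphon under the resulting law of $(X',Y^J)$. We show that $X'$ is almost uniform, and that $D_0$ is not much larger than $D$.

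**The marginal.** The law of $X'$ has density $\bar g(x)=\frac1s\sum_jg(x,Y^j)$ with respect to the uniform measure. The variable $\min\{g(x,Y),M\}$ has second moment at most $M$. So its sample mean has variance at most $M/s$, with or without replacement. Therefore
$$\mathbb E\,\frac1n\sum_x|\bar g(x)-1|\le\sqrt{M/s}+4(\eta\epsilon)^2\le5(\eta\epsilon)^2 .$$
Given the sample, couple $X'$ maximally with a uniform variable $X''$, and let $\tau=\Pr[X'\ne X'']$. Then $\mathbb E\tau\le\frac52(\eta\epsilon)^2$.

The pair $(X'',J)$ is an overlay of $A$ and $(U(Y^j,Y^k))_{j,k}$. Its difference is within $2\sqrt{2\tau}$ of $D_0$ in $L^2$, and this error has expectation at most $5\eta\epsilon$.

**The operator norm.** Let $m$ be even. Given the sample, let $\omega_1,\dots,\omega_m$ be independent copies of $(X',Y^J)$, and set $\omega_{m+1}=\omega_1$. Put $F=\prod_{k\le m}D(\omega_k,\omega_{k+1})$. Then
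$$\mathbb E\|D_0\|_{\rm op}^m\le\mathbb E\operatorname{tr}D_0^m=\mathbb EF.$$

The $m$ copies of $J$ are distinct except with probability at most $m^2/(2s)$. In the case without replacement, $m$ independent uniform points of $[n]$ are also distinct except with probability at most $m^2/(2s)$. So in either case the unconditional law of $(\omega_k)$ is within $m^2/s$ in total variation of $m$ independent copies of $(X,Y)$. Under the latter law, $F$ has mean $\operatorname{tr}D^m$.

Under both laws, each $\omega_k$ is distributed as $(X,Y)$. Since $|D|\le2b(y)b(y')$, Hölder's inequality gives $\|F\|_{L^2}\le(4C_0m\epsilon^{-4})^m$ under both. Also $\operatorname{tr}D^m\le\rho^{m-2}\|D\|_2^2\le\rho^m(2C_0\epsilon^{-5})^2$. By the Cauchy–Schwarz and Jensen inequalities,
$$\mathbb E\|D_0\|_{\rm op}\le\rho\,(2C_0\epsilon^{-5})^{2/m}+4C_0m\epsilon^{-4}\Big(\frac{2m}{\sqrt s}\Big)^{1/m}.$$
Choose an even $m=O(\ell/\eta)$ that makes the first term at most $(1+\eta)\rho$. Since $\ln m=O(\ell)$, the second term is at most $\eta\epsilon$ once $\ln s\ge C_1\ell^2/\eta$. Adding the error $5\eta\epsilon$ from the first step proves the lemma. ∎
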